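# One Perron–Frobenius Operator Singles Out the Kullback–Leibler Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perron–Frobenius operator matching selects the Kullback–Leibler (KL) divergence by asking a separable loss to be consistent under conditioning and invariant under every change of coordinates. We drop separability and ask which *single* change of coordinates has the same effect. In dimension at least two, a smooth diffeomorphism forces every isotropic, lower semicontinuous, consistent loss that it preserves to be a multiple of KL if and only if its Jacobian determinant is not constant. The proof classifies the closed groups of diffeomorphisms of $\mathbb R^n$ that contain the isometries. It also shows that the same condition decides whether one fixed layer, its inverse and isometries form a universal generative model.

## 1. Introduction

Flow, diffusion and generator matching are trained on conditional targets, although their purpose is to fit a marginal one (Lipman et al., 2022; Holderrieth et al., 2024). Bregman losses make this substitution exact (Banerjee et al., 2005). In Perron–Frobenius operator matching (PFOM), Zhang et al. (2026) impose the same requirement on a discrepancy between densities and add invariance under all diffeomorphisms. They prove that a *separable* discrepancy $\int\delta(\rho(x),\sigma(x))\,dx$ with both properties is a multiple of KL.

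Related characterizations also assume a large family of symmetries. On alphabets of at least three letters, Jiao et al. (2014) identify KL among all Bregman divergences by invariance under sufficient transformations. Bauer et al. (2016) obtain the Fisher–Rao metric from invariance under all diffeomorphisms. Affine invariance up to a factor leaves many alternatives (Kanamori and Fujisawa, 2014).

A given model, however, involves a particular transition map or dictionary. Moreover, common losses such as the squared maximum mean discrepancy (MMD) are not separable, although they are usually *isotropic*, that is, invariant under isometries. This suggests a question: **for which maps $T$ does invariance under the one operator $\mathcal P_T$ force an isotropic consistent loss to be KL?** We show that, for smooth diffeomorphisms in dimension $n\ge2$, this happens exactly when $\det T'$ is not constant (Theorem 3).

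The main step is a complete list of the closed diffeomorphism groups that contain the isometries (Theorem 2). The closest result we know is due to Cai and Tai (2026), who build on Cai and Duan (2025). They prove that the flows of all *affine* fields and one locally Lipschitz field $\pm\psi$ approximate every orientation-preserving diffeomorphism, uniformly on compact sets, exactly when $\psi$ has nonconstant divergence and is not projective. Their proof extracts a quadratic Taylor term by rescaling. Isometries cannot rescale, and we use spectral synthesis instead. We assume smoothness, obtain approximation of all derivatives, and also determine the group when universality fails. A similar classification problem, for homeomorphisms of the two-sphere, is studied by Kwakkel and Tal (2013).

Section 2 fixes the setting and recalls the tools. Section 3 proves the classification and the characterization of KL. Section 4 tests the hypotheses on examples, and Section 5 lists the remaining questions.

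## 2. Preliminaries

### 2.1 Diffeomorphisms and Perron–Frobenius Operators

Throughout, $n\ge2$. Let $\mathrm{Diff}$ be the group of $C^\infty$ diffeomorphisms of $\mathbb R^n$, and let $E(n)$ be the group of isometries, reflections included. Let $\mathfrak X$ be the space of smooth vector fields. Spaces of smooth maps carry the topology of locally uniform convergence of all derivatives, in which $\mathrm{Diff}$ is a topological group. A prime denotes the Jacobian matrix, and
$$J_S=|\det S'|,\qquad S^*X=(S')^{-1}\,X\circ S,\qquad [X,Y]=Y'X-X'Y .$$

A field is **Killing** if it has the form $b+Ax$ with $A\in\mathfrak{so}(n)$. It is **conformal** if $X'(x)\in\mathfrak{so}(n)\oplus\mathbb RI$ for all $x$. It is **projective** if it has the form $b+Ax+\ell(x)x$, with $A$ any matrix and $\ell$ a linear form.

The Perron–Frobenius (PF) operator of $S$ is $\mathcal P_S\rho=(\rho\circ S^{-1})J_{S^{-1}}$. It is an isometry of $L^1$. If $S_k\to S$ in $\mathrm{Diff}$, then $\mathcal P_{S_k}\rho\to\mathcal P_S\rho$ in $L^1$. This follows from Scheffé's lemma for continuous densities, and by approximation in general.

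### 2.2 Consistent Discrepancies

A **discrepancy** assigns a value $D(\rho\|\sigma)\in[0,\infty]$ to each pair of probability densities. We require it to vanish when $\rho=\sigma$, to be jointly lower semicontinuous in $L^1$, and to be finite when $\rho$ and $\sigma$ are step functions supported on the same finite union of boxes.

We call $D$ **consistent** if, for every mixture $\bar\rho=\lambda\rho_0+(1-\lambda)\rho_1$ with $0<\lambda<1$, there is $C\in[0,\infty]$ such that
$$\lambda D(\rho_0\|\sigma)+(1-\lambda)D(\rho_1\|\sigma)=D(\bar\rho\|\sigma)+C\quad\text{for all }\sigma. \tag{1}$$
This is property (P1) of Zhang et al. (2026) for two-point data laws. It makes $D$ convex in its first argument, and the choice $\sigma=\bar\rho$ gives
$$C=\lambda D(\rho_0\|\bar\rho)+(1-\lambda)D(\rho_1\|\bar\rho). \tag{2}$$

The **symmetry group** of $D$ is
$$G_D=\{S\in\mathrm{Diff}: D(\mathcal P_S\rho\|\mathcal P_S\sigma)=D(\rho\|\sigma)\text{ for all }\rho,\sigma\}.$$
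This group is closed. Indeed, if $S_k\to S$ with $S_k\in G_D$, semicontinuity gives $D(\mathcal P_S\rho\|\mathcal P_S\sigma)\le D(\rho\|\sigma)$, and the same holds for $S^{-1}$.

We call $D$ **isotropic** if $E(n)\subset G_D$. Examples of isotropic consistent discrepancies are KL, the squared $L^2$ distance, and the squared MMD of a bounded radial kernel. We use the convention $0\cdot\infty=0$.

### 2.3 Spectral Synthesis and Polyharmonic Functions

We use the following theorem of Brown, Schreiber and Taylor (1973).

> For $n\ge2$, every closed subspace of $C^\infty(\mathbb R^n;\mathbb C)$ that is invariant under translations and rotations is the closed span of the functions $p(x)e^{z\cdot x}$ that it contains, where $p$ is a polynomial and $z\in\mathbb C^n$.

The dot product is always bilinear. We also use Almansi's expansion (Aronszajn et al., 1983): if $\Delta^{m+1}f=0$ on $\mathbb R^n$, then $f=\sum_{j=0}^m|x|^{2j}H_j$ with each $H_j$ harmonic on $\mathbb R^n$.

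## 3. Rigidity from One Perron–Frobenius Operator

### 3.1 Why One Operator?

Suppose that one step of a model is the map $T$. Its error can be measured after the step, as $D(\rho_{t+\tau}\|\mathcal P_T\rho_t)$, or before it, as $D(\mathcal P_T^{-1}\rho_{t+\tau}\|\rho_t)$. The two values always agree exactly when $T\in G_D$. If $T$ is an invertible dictionary, the same condition says that states and observables give the same loss.

For isotropic $D$, this one condition places the whole closed group generated by $T$ and $E(n)$ inside $G_D$. We first determine that group, starting from its vector fields.

### 3.2 Lie Algebras Containing the Killing Fields

**Lemma 1.** *Let $U\subset C^\infty(\mathbb R^n;\mathbb C)$ be a closed $E(n)$-invariant subspace. Then either $\Delta^mU=0$ for some $m$, or there is $\kappa\in\mathbb C\setminus\{0\}$ such that $e^{z\cdot x}\in U$ whenever $z\cdot z=\kappa^2$.*

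*Proof.* The space $U$ is stable under differentiation. Suppose that it contains a nonzero $pe^{z\cdot x}$ with $z\cdot z=\kappa^2\ne0$. Applying the operators $\partial_j-z_j$ gives $e^{z\cdot x}\in U$. If a continuous functional $\mu$ annihilates $U$, then the holomorphic function $R\mapsto\langle\mu,e^{Rz\cdot x}\rangle$ vanishes on $SO(n)$, and hence on $SO(n,\mathbb C)$. The latter group is transitive on the quadric $z\cdot z=\kappa^2$, so Hahn–Banach gives the second alternative.

Otherwise, every nonzero $pe^{z\cdot x}\in U$ has $z\cdot z=0$. Each is killed by a power of $\Delta$, since $\Delta$ then lowers the degree of $p$. If one power kills them all, spectral synthesis gives the first alternative.

If no power does, then for arbitrarily large $m$ there is, after a translation, an $h\in U$ with $\Delta^{m+1}h=0$ and $\Delta^mh(0)\ne0$. By Almansi's expansion, the rotational average of $h$ is a polynomial of exact degree $m$ in $|x|^2$. Applying $\Delta$ repeatedly shows that $U$ contains every $|x|^{2j}$, and therefore $e^{-|x|^2}$. The translates of the Gaussian have dense span, so $U$ is the whole space and the second alternative holds. ∎

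**Theorem 1 (Infinitesimal classification).** *Let $\mathfrak g\subset\mathfrak X$ be a closed Lie subalgebra that contains the Killing fields and is invariant under $S^*$ for all $S\in E(n)$. Then one of the following holds:*

- *(a) every field in $\mathfrak g$ is conformal;*
- *(b) every field in $\mathfrak g$ is projective;*
- *(c) $\mathfrak g$ contains all divergence-free fields, and every field in $\mathfrak g$ has constant divergence;*
- *(d) $\mathfrak g=\mathfrak X$.*

*Proof.* Write $\mathfrak g_{\mathbb C}=\mathfrak g+i\mathfrak g$, and consider the shear condition
$$x_2^j\,e_1\in\mathfrak g\quad\text{for all }j\ge0. \tag{3}$$
Step 1 shows that (3) implies (c) or (d). Steps 2–5 show that (3), (a) or (b) holds.

*Step 1: consequences of (3).* Rotating the shears and summing the exponential series gives $ae^{ik\cdot x}\in\mathfrak g_{\mathbb C}$ for all real $a\perp k$. Let $\omega$ be a continuous functional that annihilates $\mathfrak g$, viewed as a one-form with compactly supported distributional coefficients. Taking $a=k_je_l-k_le_j$ shows that $d\omega$ has zero Fourier transform. Thus $\omega=du$ for a distribution $u$. The exterior of a ball is connected, so we may take $u$ compactly supported. Then
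$$\langle\omega,X\rangle=-\langle u,\operatorname{div}X\rangle\qquad(X\in\mathfrak X),$$
and Hahn–Banach shows that $\mathfrak g$ contains all divergence-free fields.

Suppose that some $X\in\mathfrak g$ has nonconstant divergence $f$. For divergence-free $Y$ we have $\operatorname{div}[Y,X]=Y\cdot\nabla f$, so $\langle u,Y\cdot\nabla f\rangle=0$. Taking $Y=(\partial_l\varphi)e_j-(\partial_j\varphi)e_l$ for arbitrary $\varphi$ gives $\omega\wedge df=0$. The same holds with $f\circ S$ in place of $f$, for every $S\in E(n)$. Near any point, $n$ of the forms $d(f\circ S)$ make a coframe. Since $n\ge2$, this forces $\omega=0$, and (d) holds.

*Step 2: exponential fields give (3).* Let $\mathcal A$ be either $\mathbb RI$ or $\mathfrak{so}(n)$, and put
$$U_{\mathcal A}=\{h\in C^\infty(\mathbb R^n;\mathbb C):A\nabla h\in\mathfrak g_{\mathbb C}\text{ for all }A\in\mathcal A\}.$$
Both spaces are closed and $E(n)$-invariant. Suppose that one of them satisfies the second alternative of Lemma 1. Set
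$$z_\pm=\kappa(\pm\cos\theta\,e_1+\sin\theta\,e_2),\qquad A_{jl}=e_le_j^{\mathsf T}-e_je_l^{\mathsf T}.$$
For $A=I$ or $A=A_{12}$, respectively, $\mathfrak g_{\mathbb C}$ contains
$$[Az_+e^{z_+\cdot x},\,Az_-e^{z_-\cdot x}]=\big((z_-\cdot Az_+)Az_--(z_+\cdot Az_-)Az_+\big)\,e^{2\kappa x_2\sin\theta}.$$
The vector in parentheses is $2\kappa^3\cos2\theta\cos\theta\,e_1$ in the first case and $-2\kappa^3\sin2\theta\sin\theta\,e_1$ in the second. Both are nonzero for $0<\theta<\pi/4$. Hence $e^{t\kappa x_2}e_1\in\mathfrak g_{\mathbb C}$ for $0<t<\sqrt2$. Differentiating $j$ times in $t$ and letting $t\to0$ gives (3).

We may therefore assume that some $\Delta^m$ annihilates both spaces $U_{\mathcal A}$.

*Step 3: every field in $\mathfrak g$ is polyharmonic.* Fix $X\in\mathfrak g$ and one of the two choices of $\mathcal A$. Put $Z=\Delta^mX$, and let $B$ be the orthogonal projection of $Z'(0)$ onto $\mathcal A$ for the Frobenius product. For $A\in\mathcal A$, define the Haar average
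$$Y_A(x)=\int_{O(n)}\langle RBR^{\mathsf T},A\rangle\,RX(R^{\mathsf T}x)\,dR .$$
Then $Y_A\in\mathfrak g$, the map $A\mapsto Y_A$ is linear, and $QY_A(Q^{\mathsf T}x)=Y_{QAQ^{\mathsf T}}(x)$ for $Q\in O(n)$.

Apply this identity at $x=te_1$, with $Q$ a reflection in one of the coordinates $2,\dots,n$. It shows that $Y_I(te_1)$ is parallel to $e_1$, that $Y_{A_{1l}}(te_1)$ is parallel to $e_l$, and that $Y_{A_{jl}}(te_1)=0$ for $j,l\ge2$. Permuting those coordinates then gives
$$Y_A(te_1)=\gamma(t)Ae_1\qquad(A\in\mathcal A)$$
for a single smooth function $\gamma$. Taking $Q=-I$ shows that $\gamma$ is odd. Thus $h(x)=\int_0^{|x|}\gamma(t)\,dt$ is smooth, and equivariance gives $Y_A=A\nabla h$.

It follows that $h\in U_{\mathcal A}$, so $\Delta^mY_A=0$. In particular,
$$0=\langle(\Delta^mY_B)'(0),B\rangle=\int_{O(n)}\langle RBR^{\mathsf T},B\rangle^2\,dR .$$
The integrand is continuous and equals $\|B\|^4$ at $R=I$, so $B=0$. Using both choices of $\mathcal A$ and all translates of $X$, we find that $Z'$ is everywhere symmetric and traceless. Hence $Z$ is harmonic, and $\Delta^{m+1}X=0$.

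*Step 4: polynomial fields are dense in $\mathfrak g$.* By the Peter–Weyl theorem, the fields whose $O(n)$-orbits span finite-dimensional spaces are dense in $\mathfrak g$. The components of such a field involve only spherical harmonics of degree at most some $L$. By Step 3 and Almansi's expansion, the field is analytic, and its Taylor term of degree $d$ involves only spherical harmonics of degree at least $d-2m$. That term therefore vanishes for $d>L+2m$.

*Step 5: the polynomial case.* Let $\mathfrak g_d$ be the space of homogeneous polynomial fields of degree $d$ in $\mathfrak g$. If all polynomial fields in $\mathfrak g$ are affine, then (b) holds. Otherwise, differentiation produces a field of degree exactly two. Taking its even part, by means of $-I$, and subtracting a constant shows that $\mathfrak g_2\ne0$.

A field whose Jacobian matrix is everywhere skew is affine. The partial derivatives of a nonzero field in $\mathfrak g_2$ therefore show that $\mathfrak g_1\supsetneq\mathfrak{so}(n)$. The scalar matrices and the traceless symmetric matrices are inequivalent irreducible $O(n)$-modules. Hence $\mathfrak g_1$ is $\mathfrak{so}(n)\oplus\mathbb RI$, $\mathfrak{sl}(n)$ or $\mathfrak{gl}(n)$.

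Whenever $I\in\mathfrak g_1$, the spaces $\mathfrak g_d$ have dense span in $\mathfrak g$. Indeed, $[x,P]=(d-1)P$ for $P$ homogeneous of degree $d$, so brackets with $x$ separate homogeneous parts.

If $\mathfrak g_1=\mathfrak{so}(n)\oplus\mathbb RI$, then all derivatives of order $d-1$ of any $P\in\mathfrak g_d$ lie in this space. Thus $P$ is conformal, and (a) holds.

Now let $\mathfrak g_1\supset\mathfrak{sl}(n)$. Under $\mathfrak{sl}(n)$, the homogeneous quadratic fields split into two inequivalent irreducible modules: the divergence-free fields and the fields $\ell(x)x$. If $\mathfrak g_2$ contains the first, then (3) follows by induction from
$$[x_2^2e_2-2x_1x_2e_1,\;x_2^je_1]=(j+2)\,x_2^{j+1}e_1 .$$
Otherwise $\mathfrak g_2=\{\ell(x)x\}$. Since $\partial_1(x_1x)$ has nonzero trace, $I\in\mathfrak g_1$. For $P\in\mathfrak g_3$, every $\partial_jP$ lies in $\mathfrak g_2$, so Euler's identity gives $P=q(x)x$ with $q$ quadratic. But $\partial_jP=(\partial_jq)x+qe_j$ is everywhere parallel to $x$ only if $q=0$. Thus $\mathfrak g_3=0$, and differentiation gives $\mathfrak g_d=0$ for all $d\ge3$. This is case (b). ∎

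**Remark 1 (Earlier ideas).** Step 5 is the classical prolongation argument of Lie and Cartan (see Singer and Sternberg, 1965), and Cai and Tai (2026) use the same splitting of quadratic fields. Generating divergence-free fields by shears goes back to Andersén (1990). Steps 2–4 take the place of rescaling.

### 3.3 Closed Groups Containing the Isometries

For a closed subgroup $G\subset\mathrm{Diff}$ containing $E(n)$, define
$$\mathfrak g=\{X\in\mathfrak X:\ k(g_k-\mathrm{id})\to X\text{ for some sequence }(g_k)_{k\ge1}\text{ in }G\}.$$

**Lemma 2.** *The set $\mathfrak g$ is a closed Lie algebra, contains the Killing fields, and is invariant under $S^*$ for $S\in G$. The flow of each complete field in $\mathfrak g$ lies in $G$. If $\mathfrak g$ contains all divergence-free fields, then $G$ contains all volume-preserving diffeomorphisms. If $\mathfrak g=\mathfrak X$, then $G=\mathrm{Diff}$.*

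*Proof.* In a metric for $\mathfrak X$, membership in $\mathfrak g$ means that $\operatorname{dist}(X,k(G-\mathrm{id}))\to0$. This is a closed condition, and generators of flows in $G$ satisfy it.

Let $g_k$ and $h_k$ represent $X$ and $Y$, and let $a>0$ and $S\in G$. By Taylor's formula, the sequences
$$g_kh_k,\qquad g_k^{-1},\qquad g_{\lceil k/a\rceil},\qquad S^{-1}g_kS$$
represent $X+Y$, $-X$, $aX$ and $S^*X$. Consequently $[X,Y]=\lim_k k(g_k^*Y-Y)$ also lies in $\mathfrak g$.

Write $g_k=\mathrm{id}+X_k/k$, so that $X_k\to X$. The iterate $g_k^k$ is Euler's scheme with step $1/k$ and a vanishing perturbation of the field. Its derivatives of each order follow Euler's scheme for the corresponding variational equations. If $X$ is complete, $g_k^k$ therefore converges to the time-one map of $X$, which thus lies in $G$.

Now let $S\in\mathrm{Diff}$. After composing with an isometry, assume that $S(0)=0$ and $\det S'(0)>0$. The maps $S(tx)/t$, together with a path of matrices, give a smooth isotopy from the identity to $S$. It can be taken volume-preserving if $S$ is.

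Given a ball, cut off the velocity field of the isotopy outside the region that the ball sweeps. In the volume-preserving case, use the Poincaré lemma to write the components of the field as $\sum_l\partial_lF_{jl}$ with $F$ skew, and cut off $F$ instead. The resulting time-one map equals $S$ on the ball. Freezing time on short intervals approximates this map by products of flows of compactly supported fields, which lie in $\mathfrak g$ under the respective hypothesis. Letting the ball grow gives $S\in G$. ∎

For a closed subgroup $\Lambda$ of the multiplicative group $(0,\infty)$, let $\mathrm{Vol}_\Lambda$ consist of the diffeomorphisms for which $J_S$ is a constant in $\Lambda$. Let $\mathrm{Aff}_\Lambda$ and $\mathrm{Sim}_\Lambda$ be its subgroups of affine maps and of similarities.

**Theorem 2 (All closed groups above the isometries).** *The closed subgroups of $\mathrm{Diff}$ that contain $E(n)$ are exactly*
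$$\mathrm{Sim}_\Lambda,\qquad\mathrm{Aff}_\Lambda,\qquad\mathrm{Vol}_\Lambda,\qquad\mathrm{Diff}.$$
*In particular, every proper one consists of maps with constant Jacobian determinant.*

*Proof.* The listed groups are closed. Conversely, given $G$, apply Theorem 1 to $\mathfrak g$.

**Cases (a) and (b).** A conformal diffeomorphism of $\mathbb R^n$ is affine, by Liouville's theorem for $n\ge3$ and by the description of the automorphisms of $\mathbb C$ for $n=2$. A projective transformation that preserves $\mathbb R^n$ is also affine. Thus the complete fields of $\mathfrak g$ are exactly its affine fields. They form a Lie algebra $\mathfrak c$, and $S^*$ is an automorphism of $\mathfrak c$ for each $S\in G$.

The constant fields form the only nonzero abelian ideal of $\mathfrak c$. Indeed, brackets with translations and rotations show that every nonzero ideal contains them, and only constant fields commute with all of them. Hence $S^*$ preserves the constant fields, so $S'$ is constant.

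Suppose that the linear part $M$ of some $S\in G$ is not a similarity. Then $MM^{\mathsf T}$ does not commute with all of $\mathfrak{so}(n)$. So $M^{-1}\mathfrak{so}(n)M\subset\mathfrak g$ contains a traceless matrix that is not skew. By irreducibility, $\mathfrak{sl}(n)\subset\mathfrak g$, and $SL(n)\subset G$. Thus $G$ is $\mathrm{Sim}_\Lambda$ or $\mathrm{Aff}_\Lambda$, where $\Lambda=\{\mu^n:\mu>0,\ \mu I\in G\}$ is closed.

**Case (c).** For every diffeomorphism $S$ and Killing field $Y$,
$$\operatorname{div}(S^*Y)=(Y\cdot\nabla\log J_{S^{-1}})\circ S. \tag{4}$$
For $S\in G$, the left side is constant. Translations show that $\nabla\log J_{S^{-1}}$ is constant, and rotations then show that it is zero. By Lemma 2, $G=\mathrm{Vol}_\Lambda$, with $\Lambda$ defined as above.

**Case (d).** Lemma 2 gives $G=\mathrm{Diff}$. ∎

### 3.4 Discrepancies with the Two Largest Symmetry Groups

We first treat $G_D=\mathrm{Diff}$. Lemma 4 below is a continuous counterpart of Theorem 4 of Jiao et al. (2014). We prove it directly because we do not assume a differentiable potential.

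**Lemma 3.** *Let $(\alpha_i)_{i\le m}$ and $(\beta_i)_{i\le m}$ be two families of densities, each mutually singular. There are $S_k\in\mathrm{Diff}$ with $\mathcal P_{S_k}\alpha_i\to\beta_i$ in $L^1$ for all $i$.*

*Proof.* By inner regularity, the $\alpha_i$ can be approximated by step densities on pairwise disjoint closed boxes, with rational masses. Do the same for the $\beta_i$. After subdividing and slightly shrinking the boxes, each of the $2m$ approximants is the average of the uniform densities on $N$ boxes, for a common $N$.

Pair the boxes of $\alpha_i$ with those of $\beta_i$. Shrink the first family of boxes, move them without collisions to the centers of their partners, and expand them to the required shapes. This is possible because $n\ge2$. Isotopy extension gives a diffeomorphism that maps each box affinely onto its partner. Its PF operator matches the approximants exactly and preserves the $L^1$ errors. ∎

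**Lemma 4.** *A consistent discrepancy with $G_D=\mathrm{Diff}$ equals $c\,\mathrm{KL}$ for some $c\ge0$.*

*Proof. Step 1: simple likelihood ratios.* For positive probability vectors $p,q$ and mutually singular densities $\alpha_i$, put
$$d(p\|q)=D\Big(\sum_i p_i\alpha_i\,\Big\|\,\sum_i q_i\alpha_i\Big).$$
By Lemma 3 and semicontinuity, applied in both directions, this value does not depend on the $\alpha_i$. It is therefore finite. It is also unchanged when $p$ and $q$ are permuted together, or when the same entry of both is split into equal parts.

Fix the length $m\ge3$, and let $F(p)=d(p\|u)$ with $u$ uniform. By (1), $d(p\|q)-F(p)$ is affine in $p$. Hence
$$d(p\|q)=F(p)-F(q)-\langle s(q),p-q\rangle ,$$
where $s(q)$ is a subgradient of the symmetric convex function $F$, determined up to a constant vector.

Suppose that $q_1/q_2=\tilde q_1/\tilde q_2=k/l$ with $k,l$ integers. Split the first entry into $k$ equal parts and the second into $l$. On the enlarged simplex, the difference of the discrepancies to $q$ and to $\tilde q$ is affine and symmetric in these $k+l$ entries. It thus depends on them only through their sum. This gives $s_1(q)-s_2(q)=s_1(\tilde q)-s_2(\tilde q)$.

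By symmetry, there is one function $\chi$ with $s_i(q)-s_j(q)=\chi(q_i/q_j)$ for rational $q$. Using three indices gives $\chi(ab)=\chi(a)+\chi(b)$. If $\pi$ exchanges the first two entries, then
$$0\le d(\pi q\|q)=\chi(q_1/q_2)(q_1-q_2).$$
So $\chi$ is nondecreasing, and $\chi=c\log$ with $c\ge0$. Thus $(c\log q_i)_i$ is a subgradient of $F$ at every rational $q$, and by continuity at every $q$. A convex function with a continuous selection of subgradients is differentiable. Hence $d=c\,\mathrm{KL}$. Splitting shows that the same $c$ works for all $m\ge1$.

*Step 2: bounded ratios.* Let $\rho=r\sigma$, with $r$ bounded above and away from zero. Choose positive simple functions $r_k\to r$ uniformly, with $\int r_k\sigma=1$. Step 1 and semicontinuity give $D\le c\,\mathrm{KL}$ for all such pairs. Applying this bound to $2r_k-r$ and using convexity, we get, for large $k$,
$$c\,\mathrm{KL}(r_k\sigma\|\sigma)\le\tfrac12D(\rho\|\sigma)+\tfrac c2\,\mathrm{KL}\big((2r_k-r)\sigma\,\|\,\sigma\big).$$
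Letting $k\to\infty$ gives the reverse inequality.

*Step 3: arbitrary pairs.* For $0<\varepsilon<1/2$, put $\rho_\varepsilon=(1-\varepsilon)\rho+\varepsilon\sigma$ and $\sigma_\varepsilon=\varepsilon\rho+(1-\varepsilon)\sigma$. Equations (1) and (2), applied to the mixture $\sigma_\varepsilon$, give $D(\rho\|\sigma_\varepsilon)\le D(\rho\|\sigma)$. Convexity gives $D(\rho_\varepsilon\|\sigma_\varepsilon)\le D(\rho\|\sigma_\varepsilon)$. With semicontinuity, this yields $D(\rho_\varepsilon\|\sigma_\varepsilon)\to D(\rho\|\sigma)$ as $\varepsilon\to0$. The same holds for KL, and Step 2 applies to $(\rho_\varepsilon,\sigma_\varepsilon)$. ∎

The largest proper group in Theorem 2 does admit another loss.

**Lemma 5.** *There is a consistent discrepancy $D_*$, positive off the diagonal and not a multiple of KL, that is preserved by every diffeomorphism with constant Jacobian determinant.*

*Proof.* For $s>0$, let $v_s(r)=r\log\frac{sr}{1+sr}$, so that $v_s''(r)=1/(r(1+sr)^2)$. Define
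$$B_s(\rho\|\sigma)=\int\!\!\int_{\sigma(x)}^{\rho(x)}(\rho(x)-r)\,v_s''(r)\,dr\,dx,\qquad M_s(\rho)=\int\frac{s\rho^2}{1+s\rho}\,dx .$$
The quantity $M_s(\rho)$ is $1$-Lipschitz in $\rho\in L^1$, and it increases continuously and strictly from $0$ to $1$ in $s$. The solution $s(\rho)$ of $M_s(\rho)=1/2$ is therefore unique and continuous in $\rho$. Set
$$D_*(\rho\|\sigma)=B_{s(\sigma)}(\rho\|\sigma)+\int_{s(\rho)}^{s(\sigma)}\Big(M_s(\rho)-\frac12\Big)\frac{ds}s. \tag{5}$$
The first term is positive off the diagonal, at most KL, and lower semicontinuous by Fatou's lemma. The second is nonnegative and continuous. Both vanish on the diagonal, so $D_*$ is a discrepancy.

*Consistency.* Put $t=s(\sigma)$. Since $s\,\partial_sv_s(r)=r-sr^2/(1+sr)$, the second term of (5) equals
$$\tfrac12\log t-\int(v_t-v_1)(\rho)\,dx+N(\rho),\qquad N(\rho)=\int_{s(\rho)}^1\Big(M_s(\rho)-\frac12\Big)\frac{ds}s .$$
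These quantities are finite because $|v_t(r)-v_1(r)|\le r|\log t|$. The Bregman divergence $B_t$ satisfies (1), with constant equal to the integrated Jensen gap of $v_t$. Hence $D_*$ satisfies (1), with constant equal to the integrated Jensen gap of $v_1$ plus the Jensen gap of $N$. Neither depends on $\sigma$.

*Invariance.* If $J_S\equiv J$, a change of variables gives $M_s(\mathcal P_S\rho)=M_{s/J}(\rho)$ and $B_s(\mathcal P_S\rho\|\mathcal P_S\sigma)=B_{s/J}(\rho\|\sigma)$. Thus $s(\mathcal P_S\rho)=Js(\rho)$, and (5) is unchanged.

*Comparison with KL.* Let $\sigma$ be uniform on the unit cube, so that $s(\sigma)=1$. If $\rho$ is uniform on a subset of volume $\varepsilon$, then $s(\rho)=\varepsilon$ and
$$D_*=\log\frac2{1+\varepsilon}+\log\frac{1+\varepsilon}{2\varepsilon}-\frac12\log\frac1\varepsilon=\frac12\,\mathrm{KL}.$$
If instead $\rho=1\pm\varepsilon$ on the two halves of the cube, then $s(\rho)=1+O(\varepsilon^2)$ and the second term of (5) is $O(\varepsilon^4)$. In this case $D_*/\mathrm{KL}\to v_1''(1)=1/4$ as $\varepsilon\to0$. ∎

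### 3.5 The Jacobian Criterion

**Theorem 3 (One operator suffices).** *Let $n\ge2$ and $T\in\mathrm{Diff}$, and let $\Gamma$ be the group generated by $T$ and $E(n)$. The following are equivalent:*

- *(i) $\det T'$ is not constant;*
- *(ii) every isotropic consistent discrepancy preserved by $\mathcal P_T$ equals $c\,\mathrm{KL}$ for some $c\ge0$;*
- *(iii) $\Gamma$ is dense in $\mathrm{Diff}$;*
- *(iv) for every density $\rho$, the set $\{\mathcal P_S\rho:S\in\Gamma\}$ is $L^1$-dense among all densities.*

*Proof.* Theorem 2, applied to the closure of $\Gamma$, shows that (i) implies (iii). Since $G_D$ is closed, (iii) implies (ii) by Lemma 4. It implies (iv) by Lemma 3 with $m=1$ and the continuity of $S\mapsto\mathcal P_S\rho$.

Suppose that (i) fails. Then every element of $\Gamma$ has constant Jacobian determinant, so (iii) fails. By Lemma 5, (ii) fails. Finally, $\Gamma$ maps a uniform density to densities that take only one nonzero value. These cannot converge in $L^1$ to a Gaussian, so (iv) fails. ∎

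**Remark 2 (The role of separability).** The proof of Zhang et al. (2026) uses only dilations, while a separable discrepancy is automatically preserved by all volume-preserving maps. Lemma 5 shows that these two families of symmetries together do not select KL once separability is removed. In contrast, the isometries and any one map with nonconstant Jacobian determinant do select it. That map may be arbitrarily close to the identity and equal to it outside an arbitrarily small ball.

**Remark 3 (Rescaled losses).** Exact invariance is more than is needed. Suppose that $D$ is isotropic and consistent, that $\det T'$ is not constant, and that $D(\mathcal P_T\rho\|\mathcal P_T\sigma)=h(D(\rho\|\sigma))$ for some function $h$. Then $TE(n)T^{-1}\subset G_D$. By (4) with $S=T^{-1}$, some flow in this group has a generator of nonconstant divergence. Hence $G_D=\mathrm{Diff}$ and $D=c\,\mathrm{KL}$.

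A stronger form of semicontinuity reduces the set of exceptions.

**Corollary 1 (Weakly semicontinuous losses).** *Let $D$ be an isotropic consistent discrepancy that is jointly lower semicontinuous for weak convergence of probability measures. If $G_D$ contains a map that is neither affine nor volume-preserving, then $D=c\,\mathrm{KL}$.*

*Proof.* By Theorem 2, $G_D$ contains all volume-preserving diffeomorphisms, and dilations $x\mapsto\mu x$ with $\mu$ arbitrarily small. Fix $S\in\mathrm{Diff}$, densities $\rho,\sigma$, and $\varepsilon>0$. Choose finitely many disjoint closed balls $K_i$, with centers $x_i$, that miss at most $\varepsilon$ of the mass of $\rho+\sigma$ and satisfy $|S-S(x_i)|<\varepsilon$ on $K_i$.

Translate the balls $\mu K_i$ so that their centers follow $tx_i$ for $\mu\le t\le1$, and then follow fixed collision-free paths to the points $S(x_i)$. For small $\mu$ the balls never meet. Cutting off the velocities as in Lemma 2 realizes this motion by a volume-preserving diffeomorphism. Composing with the dilation, we obtain $g\in G_D$ with $|g-S|<2\varepsilon$ on $\bigcup_iK_i$.

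As $\varepsilon\to0$, the pair $(\mathcal P_g\rho,\mathcal P_g\sigma)$ converges weakly to $(\mathcal P_S\rho,\mathcal P_S\sigma)$. Hence $D(\mathcal P_S\rho\|\mathcal P_S\sigma)\le D(\rho\|\sigma)$. The same holds for $S^{-1}$, so $G_D=\mathrm{Diff}$ and Lemma 4 applies. ∎

## 4. Examples

Table 1 applies the results to three maps. The negative entries are witnessed by $D_*$ for the Hénon map and by the squared $L^2$ distance for the shear.

**Table 1.** Does invariance under $\mathcal P_T$ force an isotropic consistent discrepancy to be a multiple of KL?

| Map $T$ | $\det T'$ | $L^1$ semicontinuous | Weakly semicontinuous |
|---|---|---|---|
| $(x_j+\tanh x_j)_j$ | nonconstant | yes | yes |
| Hénon map $(1-1.4x_1^2+x_2,\ 0.3x_1)$ | $-0.3$ | no | yes |
| Shear $(x_1+x_2^2,\ x_2)$ | $1$ | no | no |

*Dimension and isotropy.* Let $D$ be the KL divergence between the laws reduced modulo $2\pi\mathbb Z^n$. It is consistent and is not a multiple of KL. It is preserved by translations, by signed permutations of the coordinates, and by $T(x)=(x_j+\frac12\sin x_j)_j$. Thus Theorem 3 fails for $n=1$, and in higher dimensions the rotations cannot be replaced by signed permutations.

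*Regularity.* The coordinatewise leaky ReLU with slopes $1$ and $1/2$ has a nonconstant Jacobian determinant with values in $2^{\mathbb Z}$. It preserves the separable Bregman divergence whose potential satisfies $v''(r)=(2+\cos(2\pi\log_2r))/r$. Thus Theorem 3 does not extend to piecewise linear homeomorphisms.

## 5. Conclusions

For isotropic consistent losses in dimension at least two, invariance under the PF operator of one smooth diffeomorphism forces KL exactly when that map changes volume nonuniformly. The same condition makes the map, its inverse and the isometries a universal generative model in total variation. Both facts follow from the classification of the closed groups above $E(n)$.

The proof is qualitative and gives no bound on the number of layers. Such bounds, the least regularity of $T$ for which the criterion holds, and a version for stochastic PF operators remain to be found.
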